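# BIAS EXPANSIONS OF ALL ORDERS FOR SPLINE DERIVATIVE ESTIMATORS WITH SMOOTH KNOT AND DESIGN DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The leading interior bias of the $i$th derivative of a regression spline of order $m$ with $k$ knots is a scaled Bernoulli polynomial. We determine the terms that follow it. Let the knots be quantiles of a positive density. Suppose that this density, the positive design density and the $m$th derivative of the regression function all have $\nu$ continuous derivatives. We give $\nu+1$ terms of the bias, boundary layers included. The error is uniformly $o(k^{-(m-i+\nu)})$, plus a term proportional to the discrepancy of the design. For analytic data the first error can be made exponentially small. When $\nu\ge m+i$, the design density does not enter the interior expansion before order $k^{-2m}$, and all earlier terms can be removed using the jumps of the fitted spline. For regular or random designs with $k\log k/n\to0$ and i.i.d. errors, the estimator centered by the expansion is asymptotically normal if $k\ge cn^{1/(2m+2\nu+1)}$, or if $k\ge C\log n$ in the analytic case.

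*Key words and phrases:* Asymptotic expansion, asymptotic normality, Bernoulli polynomial, bias correction, boundary layer, derivative estimators, regression splines.

## 1. Introduction

Inference about a derivative of a regression function requires control of the smoothing bias. A leading term is often not enough. For regression splines it vanishes in every knot interval, and it does not say what is left after a bias correction. It also centers the limit distribution correctly only when there are sufficiently many knots. This paper gives the bias to every order.

The data follow the model
$$y_j=g(x_j)+\epsilon_j,\qquad j=1,\dots,n,\tag{1}$$
with $x_j\in[0,1]$ and uncorrelated errors of mean zero and variance $\sigma^2>0$. A spline $\hat g$ of order $m$ with $k$ interior knots is fitted by least squares, and $\hat g^{(i)}$ estimates $g^{(i)}$. We write $h=1/(k+1)$.

Bernoulli polynomials appear in the $L_2$ analyses of Barrow and Smith (1979) and Agarwal and Studden (1980). Zhou, Shen and Wolfe (1998) gave the pointwise bias of $\hat g$. Zhou and Wolfe (2000) gave that of $\hat g^{(i)}$ up to $o(h^{m-i})$, and asymptotic normality for $k\ge cn^{1/(2m+1)}$. Huang (2003) proved normality and bias bounds under weaker conditions. Cattaneo, Farrell and Feng (2020) treated quasi-uniform partitions in any dimension, writing the leading bias as an approximation error minus its empirical projection. Their bias corrections use a second fit of higher order. Schwarz and Krivobokova (2016) derived the leading interior bias from an equivalent kernel. These formulas all concern the term of order $h^{m-i}$.

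Longer expansions are known in approximation theory for equally spaced knots without a boundary. See Lucas (1982) and Kindalev (2002) for periodic interpolation, and Sweldens and Piessens (1994) and Blu and Unser (1999) for unweighted projections on the line. These results rely on translation invariance. For spline Galerkin approximations on locally uniform meshes, Yang and Zhang (2026) identify the leading error polynomial of each derivative and gain one order at its zeros. We know of no expansion to all orders that allows unequal knots, a nonconstant design density and a boundary.

We obtain such an expansion when the knot and design densities are smooth and the design has small discrepancy. Each additional term costs one additional derivative of $g$ and of the two densities. With no additional derivatives, our hypotheses are implied by those of Zhou and Wolfe (2000), and we recover their formula together with a boundary term that it omits. The higher terms have a simple structure. In the interior, all terms before order $h^{2m}$ are Bernoulli oscillations that do not involve the design density. The first term that does involve it has the form of a smoothing spline bias. For irregular knots we claim no terms beyond the first.

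Section 2 sets up the notation. Section 3 states the expansion and the resulting limit theorem. Section 4 treats random designs and a bias correction computed from a single fit. The proofs are in Section 5.

## 2. Spline Derivative Estimators

Fix $m\ge1$ and knots $0=t_0<t_1<\dots<t_{k+1}=1$. The intervals $[t_j,t_{j+1})$, with the last one closed, are called cells. Let $S$ be the space of functions in $C^{m-2}[0,1]$ that are polynomials of degree less than $m$ on each cell. When $m=1$, no continuity is imposed. We write $D=d/dx$. Derivatives are taken within cells, and $\|\cdot\|$ is the supremum norm on $[0,1]$.

Let $\mathbf N=(N_1,\dots,N_{k+m})^\top$ be the B-spline basis of $S$ with $m$-fold end knots, normalized so that $\sum_jN_j=1$. For $0\le i\le m-1$,
$$\hat g^{(i)}(x)=\mathbf N^{(i)}(x)^\top G_n^{-1}\,\frac1n\sum_{j=1}^n\mathbf N(x_j)y_j,\qquad G_n=\frac1n\sum_{j=1}^n\mathbf N(x_j)\mathbf N(x_j)^\top .\tag{2}$$

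For a positive density $q$, put $G=\int_0^1\mathbf N\mathbf N^\top q$ and
$$K^{(i,l)}(x,z)=\mathbf N^{(i)}(x)^\top G^{-1}\mathbf N^{(l)}(z).\tag{3}$$
The orthogonal projection $P$ of $L_2(q)$ onto $S$ then satisfies
$$(Pf)^{(i)}(x)=\int_0^1K^{(i,0)}(x,z)f(z)q(z)\,dz.$$

Throughout, $k\to\infty$ with $n$, and bounds are asserted for large $n$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $k$, $x$ or the design points.

## 3. Local Asymptotic Results

In this section the design is fixed. Let $\nu\ge0$ be an integer, and put
$$\operatorname{osc}(f)=\sup\{|f(x)-f(z)|:\ |x-z|\le h\}.$$

A1 (**Condition on the Knots**) There is a density $p$, which may depend on $k$, such that
$$\int_0^{t_j}p=jh\quad(0\le j\le k+1),\qquad c\le p\le C,\qquad \operatorname{osc}(p^{(\nu)})\to0 .\tag{4}$$
If $\nu\ge1$, we also require $p\in C^\nu[0,1]$ and $\|p^{(l)}\|\le C$ for $l\le\nu$.

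Any fixed positive density in $C^\nu[0,1]$ qualifies. Zhou and Wolfe (2000) assume a bounded global mesh ratio and adjacent ratios that tend uniformly to one. Their knots satisfy (A1) with $\nu=0$ and $p=h/(t_{j+1}-t_j)$ on the $j$th cell.

A2 (**Condition on the Design**) There is a distribution $Q$ with a positive density $q\in C^\nu[0,1]$ such that
$$\delta_n:=h^{-1}\sup_J|Q_n(J)-Q(J)|\to0 .\tag{5}$$
Here $Q_n$ is the empirical distribution of the design, and $J$ ranges over all intervals, including single points, that lie in one cell.

The usual condition $\sup_x|Q_n(x)-Q(x)|=o(k^{-1})$ implies (5). For the regular design $x_j=Q^{-1}(j/n)$ we have $\delta_n\le2/(nh)$. For $g\in C^{m+\nu}[0,1]$, set
$$\omega=h+\operatorname{osc}(g^{(m+\nu)})+\operatorname{osc}(p^{(\nu)})+\operatorname{osc}(q^{(\nu)}),$$
so that $\omega\to0$.

We now define the terms of the expansion. Let $w=1/p$, so that $hw(x)$ is the local knot spacing. Let $B_r$ be the $r$th Bernoulli polynomial. On the cell that starts at $t_j$, put
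$$\beta_r(x)=\frac1{r!}B_r\Big(\frac1h\int_{t_j}^xp\Big),\qquad \gamma_r=\frac{B_r(0)}{r!}.$$
Then $\beta_0=1$ and $|\beta_r|\le1$. For $r\ge2$, the function $\beta_r$ is continuous and equals $\gamma_r$ at $t_0,\dots,t_{k+1}$.

Define differential operators $A_{d,j}$ by $A_{0,0}=\mathrm{Id}$, $A_{0,j}=0$ for $j\ge1$, $A_{d,-1}=0$, and
$$A_{d,j}=w\,(A_{d-1,j}-DA_{d,j-1}),\qquad d\ge1,\ j\ge0 .\tag{6}$$
The first two are
$$A_{d,0}a=w^da,\qquad A_{d,1}a=-d\,w^d\Big(wa'+\frac{d+1}2w'a\Big).$$
For smooth $w$ and $a$, and $d\ge1$, there is the closed form
$$A_{d,j}a(x)=\frac{(-1)^j}{(d-1)!}\Big(w(z)\frac{\partial}{\partial z}\Big)^{d+j-1}\big\{w(z)a(z)(z-x)^{d-1}\big\}\Big|_{z=x};$$
differentiating the right side in $x$ gives (6). For equally spaced knots and $p=1$, it reduces to $A_{d,j}=(-1)^j\binom{d+j-1}{j}D^j$.

Next let $C_{d,j}=\sum_{l=0}^jA_{d,j-l}\,q\,A_{m,l}$, where $q$ acts by multiplication. Start from $u_0=g^{(m)}$ and $v_{d,j}=0$ for $j<0$, and define recursively
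$$v_{d,j}=\sum_{l=0}^j\gamma_{m+d+l}\,C_{d,l}u_{j-l}\quad(1\le d\le m),\qquad u_j=D^m\big(q^{-1}D^mv_{m,j-2m}\big)\quad(j\ge1).\tag{7}$$
In particular, $u_1=\dots=u_{2m-1}=0$. The interior terms are
$$b_{i,j}=-\sum_{l=0}^j\beta_{m-i+l}\,A_{m-i,l}u_{j-l}+D^i\big(q^{-1}D^mv_{m,j-m-i}\big).\tag{8}$$
With $c_{d,j}=v_{d,j}-D^{m-d}v_{m,j-m+d}$, the boundary terms are
$$e_{i,j}(x)=\sum_{d=1}^{m-1}(-1)^{d-1}h^{i+d}\Big[c_{d,j}(z)K^{(i,d-1)}(x,z)\Big]_{z=0}^{z=1}.\tag{9}$$
The terms with index $j$ use at most $j$ derivatives of $g^{(m)}$, $p$ and $q$. Formula (8) is local and involves no matrix inversion. Formula (9) uses the same matrix $G^{-1}$ as the asymptotic variance. Finally, put
$$\mathcal B_{i,\nu}(x)=\sum_{j=0}^\nu h^{m-i+j}\{b_{i,j}(x)+e_{i,j}(x)\}.$$

**Theorem 3.1.** *Let $0\le i\le m-1$.*

(a) *Under* (A1) *and* (A2), *if $g\in C^{m+\nu}[0,1]$, then*
$$\big\|E\hat g^{(i)}-g^{(i)}-\mathcal B_{i,\nu}\big\|\le Ch^{m-i}(h^\nu\omega+\delta_n).\tag{10}$$
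*Moreover, for $j\le\nu$,*
$$|e_{i,j}(x)|\le C\exp\{-c\min(x,1-x)/h\}.\tag{11}$$

(b) *Suppose in addition that $p$ is fixed and that $g$, $p$ and $q$ are analytic on $[0,1]$. Then there is $c_0>0$ such that, with $\nu=\lfloor c_0/h\rfloor$,*
$$\big\|E\hat g^{(i)}-g^{(i)}-\mathcal B_{i,\nu}\big\|\le Ch^{m-i}(e^{-c_0/h}+\delta_n).$$

Up to order $h^{2m}$ the recursion (7) is not needed. From now on, $I$ is a fixed compact subinterval of $(0,1)$, and
$$H=\gamma_{2m}\,q^{-1}D^m\big(q\,w^{2m}g^{(m)}\big).$$

**Corollary 3.1.** *Under the conditions of Theorem* 3.1(a) *with $\nu=m+i$, if $\delta_n=o(h^{m+i})$, then uniformly on $I$,*
$$E\hat g^{(i)}-g^{(i)}=-\sum_{j=0}^{m+i}h^{m-i+j}\beta_{m-i+j}\,A_{m-i,j}g^{(m)}+h^{2m}H^{(i)}+o(h^{2m}).\tag{12}$$

For example, for the slope of a cubic spline with equally spaced knots, the right side of (12) is
$$\begin{aligned}&-h^3\beta_3g^{(4)}+3h^4\beta_4g^{(5)}-6h^5\beta_5g^{(6)}+10h^6\beta_6g^{(7)}-15h^7\beta_7g^{(8)}+21h^8\beta_8g^{(9)}\\&\qquad-\frac{h^8}{1209600}\Big\{\frac{(qg^{(4)})^{(4)}}{q}\Big\}'+o(h^8).\end{aligned}$$

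The variance formula of Zhou and Wolfe (2000) needs no further terms, because its relative error is governed by the design alone. We record this standard fact in the form used below.

**Theorem 3.2.** *Under* (A1) *and* (A2), *uniformly in $x\in[0,1]$ and $0\le i\le m-1$,*
$$\operatorname{Var}\hat g^{(i)}(x)=\frac{\sigma^2}nK^{(i,i)}(x,x)\{1+O(\delta_n)\}\asymp\frac1{nh^{2i+1}} .$$

**Theorem 3.3.** *Under the conditions of Theorem* 3.1(a), *suppose that the errors are i.i.d., that $nh^{2m+1}\delta_n^2\to0$, and that $k\ge cn^{1/(2m+2\nu+1)}$. Then for any $x\in[0,1]$, which may depend on $n$,*
$$\frac{\hat g^{(i)}(x)-g^{(i)}(x)-\mathcal B_{i,\nu}(x)}{\sqrt{\operatorname{Var}\hat g^{(i)}(x)}}\xrightarrow{d}N(0,1).$$
*In the setting of Theorem* 3.1(b), *the lower bound on $k$ can be replaced by $k\ge(\log n)/(2c_0)$.*

The condition $nh^{2m+1}\delta_n^2\to0$ holds whenever $\sup_x|Q_n(x)-Q(x)|=O(n^{-1/2})$. When $\nu=0$, it follows from the other assumptions.

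**Remark 1.** Take $\nu=0$ and the piecewise constant $p$ described after (A1). On the $j$th cell,
$$h^{m-i}b_{i,0}(x)=-\frac{g^{(m)}(x)(t_{j+1}-t_j)^{m-i}}{(m-i)!}B_{m-i}\Big(\frac{x-t_j}{t_{j+1}-t_j}\Big).$$
This is the term in Theorem 3.1 of Zhou and Wolfe (2000). It is printed there with the opposite sign, although their proof leads to the sign given here.

**Remark 2.** If $m\ge3$ and $g^{(m)}(0)\ne0$, then $\|e_{i,0}\|$ stays bounded away from zero for every $0\le i\le m-1$. This is proved in Section 5. Thus the Bernoulli term alone gives the leading bias on $I$, but not uniformly on $[0,1]$. The term $e_{i,0}$ is implicit in the projection term of Cattaneo, Farrell and Feng (2020, Lemma 3.1).

**Remark 3.** The sum in (12) is free of $q$, so the design density first appears $m+i$ orders after the leading term. To interpret $H$, consider minimizing
$$\int(g-f)^2q+|\gamma_{2m}|h^{2m}\int(f^{(m)})^2w^{2m}q .$$
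The Euler equation is $f-g=\gamma_{2m}h^{2m}q^{-1}D^m(qw^{2m}f^{(m)})$. Replacing $f$ by $g$ on the right gives $h^{2m}H$. The first nonoscillating term of the bias therefore has the form produced by a roughness penalty.

## 4. Extensions

**Random design.** The design enters the preceding bounds only through $\delta_n$, so it is enough to estimate this quantity.

(A2′) (**Condition on the Random Design**) The $x_j$ are i.i.d. with a positive density $q\in C^\nu[0,1]$ and are independent of the errors. In addition, $k\log k/n\to0$.

When $G_n$ is singular, $\hat g$ may be defined arbitrarily.

**Theorem 4.1.** *Under* (A1) *and* (A2′), *$\delta_n=O_P\big(\{\log k/(nh)\}^{1/2}\big)$. With* (A2′) *in place of* (A2), *Theorems* 3.1 *and* 3.2 *hold for the mean and variance given the design, with probability tending to one. Theorem* 3.3 *holds with the conditional variance in the denominator and with no condition on $\delta_n$.*

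**Bias correction from a single fit.** The sum in (12) can be estimated without a second fit and without knowing $q$. At an interior knot, define the normalized jump
$$\hat u(t_l)=\frac{p(t_l)}h\big\{\hat g^{(m-1)}(t_l+)-\hat g^{(m-1)}(t_l-)\big\}.$$
For $x\in I$ and $0\le i\le m-1$, let $\hat u_x$ be the polynomial of degree at most $m+i$ that interpolates $\hat u$ at the $m+i+1$ knots nearest to $x$, with ties broken to the left. Set
$$\check g_i(x)=\hat g^{(i)}(x)+\sum_{j=0}^{m+i}h^{m-i+j}\beta_{m-i+j}(x)\,(A_{m-i,j}\hat u_x)(x).\tag{13}$$
For $i=m$ and $x$ a knot, set $\check g_m(x)=\hat u(x)$.

Jumps have been used to approximate derivatives in spline interpolation (Kindalev (2002), Volkov and Miroshnichenko (2011)). Raising the order of a Galerkin approximation by local post-processing on uniform meshes goes back to Bramble and Schatz (1977) and Thomée (1977). The next theorem gives this gain for regression with unequal knots and an unknown design density.

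**Theorem 4.2.** *Let $0\le i\le m$. Assume* (A1) *and* (A2) *with $\nu=m+i$, and let $g\in C^{2m+i}[0,1]$. Uniformly in $x\in I$, with $x$ a knot if $i=m$,*
$$E\check g_i(x)-g^{(i)}(x)=h^{2m}H^{(i)}(x)+O(h^{2m}\omega+h^{m-i}\delta_n),\qquad \operatorname{Var}\check g_i(x)\asymp\frac1{nh^{2i+1}}.$$
*If also the errors are i.i.d., $nh^{2m+1}\delta_n^2\to0$ and $nh^{4m+2i+1}\to0$, then*
$$\frac{\check g_i(x)-g^{(i)}(x)}{\sqrt{\operatorname{Var}\check g_i(x)}}\xrightarrow{d}N(0,1).$$
*These statements carry over to* (A2′) *in the sense of Theorem* 4.1.

For a regular design and $k\asymp n^{1/(4m+2i+1)}$, the mean squared error of $\check g_i(x)$ is therefore $O(n^{-4m/(4m+2i+1)})$. This is the optimal rate of Stone (1980) for functions with $2m+i$ derivatives. In particular, the jumps of a spline of order $m$ estimate $g^{(m)}$ at the rate that belongs to smoothness $3m$.

## 5. Proofs

We construct an approximate spline $f$ for which $q(g-f)$ is nearly the $m$th derivative of a function vanishing at the knots. This way of expressing orthogonality to splines is classical in the theory of monosplines and the Euler–Maclaurin formula. We combine it with a two-scale expansion of the kind used in homogenization (Bensoussan, Lions and Papanicolaou (1978)).

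By (A1), every cell has length between $ch$ and $Ch$. Each $N_j$ lies between 0 and 1 and is supported on at most $m$ cells, so Markov's inequality gives $\|N_j^{(i)}\|\le Ch^{-i}$. We also use de Boor's stability estimate (DeVore and Lorentz (1993), Chapter 5, Lemma 4.1): if $s=\sum_ja_jN_j$, then
$$a_j^2\le\frac{C}{|\operatorname{supp}N_j|}\int_{\operatorname{supp}N_j}s^2,\tag{14}$$
with $C$ depending only on $m$. The constants in the first three lemmas do not depend on $\nu$.

**Lemma 5.1.** *The eigenvalues of $G$ lie in $[ch,Ch]$, and for $0\le i,l\le m-1$,*
$$|K^{(i,l)}(x,z)|\le Ch^{-1-i-l}e^{-c|x-z|/h}.\tag{15}$$
*If $f\in C^{m-2}[0,1]$ is of class $C^m$ on each cell up to its ends, then*
$$\|(Pf-f)^{(i)}\|\le Ch^{m-i}\|f^{(m)}\|,\qquad 0\le i\le m.\tag{16}$$

**Proof of Lemma 5.1.** The eigenvalue bounds follow from (14) and from $s^2\le\sum_ja_j^2N_j$. Write
$$G^{-1}=(Ch)^{-1}\sum_{r\ge0}\{\mathrm{Id}-G/(Ch)\}^r.$$
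The $r$th power has spectral norm at most $(1-c/C)^r$, and its $(j,l)$ entry vanishes if $|j-l|>r(m-1)$. Hence
$$|(G^{-1})_{jl}|\le Ch^{-1}e^{-c|j-l|},\tag{17}$$
as in Demko, Moss and Smith (1984). This gives (15).

The case $i=m$ of (16) is trivial. For $i<m$, fix $x$ and put
$$f_1(z)=\int_x^z\frac{(z-y)^{m-1}}{(m-1)!}f^{(m)}(y)\,dy .$$
Then $f-f_1\in S$ and $f_1^{(i)}(x)=0$, so $(Pf-f)^{(i)}(x)=(Pf_1)^{(i)}(x)$. Now use (15) and $|f_1(z)|\le\|f^{(m)}\|\,|z-x|^m$. ∎

**Lemma 5.2.** *Let $f\in C^{m-2}[0,1]$ and $M\in C^{m-1}[0,1]$ be of class $C^m$ on each cell up to its ends. Suppose that*
$$M(t_0)=\dots=M(t_{k+1})=0,\qquad\|f^{(m)}\|\le\eta,\qquad\|q(g-f)-M^{(m)}\|\le\eta h^m .$$
*Then, uniformly in $x$ and $0\le i\le m-1$,*
$$(Pg)^{(i)}(x)=f^{(i)}(x)+\sum_{d=1}^{m-1}(-1)^{d-1}\Big[M^{(m-d)}(z)K^{(i,d-1)}(x,z)\Big]_{z=0}^{z=1}+O(\eta h^{m-i}).$$

**Proof of Lemma 5.2.** Write $Pg-f=P(g-f)+(Pf-f)$. The second term is controlled by (16). Let $s=K^{(i,0)}(x,\cdot)\in S$. By (15),
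$$\{P(g-f)\}^{(i)}(x)=\int_0^1M^{(m)}s+O(\eta h^{m-i}).$$
On each cell, $m$ integrations by parts give
$$\int_{t_j}^{t_{j+1}}M^{(m)}s=\sum_{d=1}^m(-1)^{d-1}\big[M^{(m-d)}s^{(d-1)}\big]_{t_j+}^{t_{j+1}-}.$$
The term $d=m$ is zero because $M$ vanishes at the knots. For $d<m$ the product in brackets is continuous, so the sum over cells telescopes. ∎

**Lemma 5.3.** *If $\delta_n$ is sufficiently small, then $G_n$ is invertible and*
$$|a^\top(G_n-G)a|\le C\delta_n\,a^\top Ga\quad\text{for all }a.\tag{18}$$
*If also $g\in C^m[0,1]$, then $\|(E\hat g-Pg)^{(i)}\|\le Ch^{m-i}\delta_n$ for $0\le i\le m-1$.*

**Proof of Lemma 5.3.** Put $\mu=Q_n-Q$. For a cell $J$ with left end $t$ and a function $\psi$ of class $C^1$ on $J$,
$$\int_J\psi\,d\mu=\psi(t)\mu(J)+\int_J\psi'(y)\,\mu(J\cap(y,1])\,dy .$$
Therefore
$$\Big|\int_J\psi\,d\mu\Big|\le Ch\delta_n\big(\sup_J|\psi|+h\sup_J|\psi'|\big).\tag{19}$$
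Taking $\psi=N_jN_l$ shows that the band matrix $G_n-G$ has entries $O(h\delta_n)$. This proves (18). The eigenvalues of $G_n$ are then of exact order $h$, so (17) holds for $G_n$ as well.

Let $\xi=g-Pg$. Since $\int\mathbf N\xi\,dQ=0$ and least squares reproduces $Pg$,
$$E\hat g-Pg=\mathbf N^\top G_n^{-1}\int\mathbf N\xi\,d\mu .$$
By (16), $\|\xi\|+h\|\xi'\|\le Ch^m$. By (19), each entry of the last integral is $O(h^{m+1}\delta_n)$. The absolute row sums of $G_n^{-1}$ are $O(h^{-1})$, and the result follows. ∎

The next lemma lets us work with smooth data without moving the knots.

**Lemma 5.4.** *Let $r\ge0$, and let $\phi$ be an $r$-fold integral of a function $\phi^{(r)}$ with $\operatorname{osc}(\phi^{(r)})\le\omega$. There is $\tilde\phi\in C^\infty[0,1]$ such that $\tilde\phi(t_j)=\phi(t_j)$ for all $j$ and*
$$\|\tilde\phi^{(l)}-\phi^{(l)}\|\le C\omega h^{r-l}\quad(l\le r),\qquad\|\tilde\phi^{(l)}\|\le C_l\,\omega h^{r-l}\quad(l>r).$$

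**Proof of Lemma 5.4.** Let $T_j$ be the Taylor polynomial of $\phi$ of degree $r$ at $t_j$. Fix a smooth function $\chi$ that equals 0 near 0 and 1 near 1. On $[t_j,t_{j+1}]$, set
$$\tilde\phi(x)=T_j(x)+\chi\Big(\frac{x-t_j}{t_{j+1}-t_j}\Big)\{T_{j+1}(x)-T_j(x)\}.$$
Near each knot $t_j$ this function equals $T_j$, so it is smooth and interpolates $\phi$. For $l\le r$, the $l$th derivatives of $T_j-\phi$ and $T_{j+1}-\phi$ are $O(\omega h^{r-l})$ on the cell. Hence $(T_{j+1}-T_j)^{(l)}=O(\omega h^{r-l})$ there for every $l$. Leibniz's rule gives both bounds. ∎

**Proof of Theorem 3.1.** By Lemma 5.3, it is enough to expand $(Pg-g)^{(i)}$. In Steps 1 and 2 we assume that $g$, $p$ and $q$ are of class $C^\infty$.

*Step 1: formal identities.* A *coefficient of weight $j$* is a finite linear combination of products of the following factors: integer powers of $p$ and $q$, and derivatives of $g^{(m)}$, $p$ and $q$ whose orders add up to $j$. Differentiation raises the weight by one, and $A_{d,j}$ and $C_{d,j}$ raise it by $j$. By induction in (7), the functions $u_j$, $v_{d,j}$ and $c_{d,j}$ have weight $j$.

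A *series of order $d$* is a formal sum
$$X=\sum_{j\ge0}h^{d+j}X_j,\qquad X_j=\sum_ra_{j,r}\beta_r,$$
where each inner sum is finite and $a_{j,r}$ has weight $j$. Within cells, $D\beta_r=h^{-1}p\beta_{r-1}$, with $\beta_{-1}=0$. Termwise differentiation thus gives a series $DX$ of order $d-1$, with
$$(DX)_j=\sum_r\big(p\,a_{j,r}\,\beta_{r-1}+a_{j-1,r}'\,\beta_r\big),\qquad a_{-1,r}=0.\tag{20}$$

For $0\le d\le m$, define
$$R_d=\sum_{j\ge0}h^{d+j}\sum_{l=0}^j\beta_{d+l}A_{d,l}u_{j-l},\qquad W_d=\sum_{j\ge0}h^{m+d+j}\sum_{l=0}^j\beta_{m+d+l}C_{d,l}u_{j-l},$$
and let $V=\sum_{j\ge0}h^{2m+j}v_{m,j}$. These series have orders $d$, $m+d$ and $2m$. By (6), for $d\ge1$,
$$pA_{d,l}+DA_{d,l-1}=A_{d-1,l},\qquad pC_{d,l}+DC_{d,l-1}=C_{d-1,l}.$$
Together with (20), these relations give
$$DR_d=R_{d-1},\qquad DW_d=W_{d-1}\qquad(1\le d\le m).$$
The definitions also give $R_0=\sum_jh^ju_j$ and $W_0=qR_m$. By (7),
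$$D^m(q^{-1}D^mV)=R_0-g^{(m)}.$$

Now put
$$F=q^{-1}D^mV-R_m,\qquad Y=W_m-V,$$
which have orders $m$ and $2m$. The preceding identities yield
$$D^mF=-g^{(m)},\qquad D^mY=-qF,\qquad D^iF=\sum_{j\ge0}h^{m-i+j}b_{i,j}\quad(0\le i<m).\tag{21}$$
At each of $t_0,\dots,t_{k+1}$ we have $\beta_r=\gamma_r$ for $r\ge2$. At these points, therefore,
$$Y_j=0\quad(j\ge0),\qquad D^{m-d}Y=\sum_{j\ge0}h^{m+d+j}c_{d,j}\quad(1\le d<m).\tag{22}$$

*Step 2: truncation.* For a series of order $d$, let $[X]=\sum_{j\le\nu}h^{d+j}X_j$. This is an ordinary function. By (20), differentiation either preserves the weight of a term or raises it by one. Hence $D^l[X]-[D^lX]$ is exactly the part of $D^l[X]$ with weights $\nu+1,\dots,\nu+l$. It is a finite sum of terms $h^{d-l+j}a\beta_r$, where $a$ has weight $j$ in that range.

Let $\eta$ be any number such that, for $0\le l\le m$,
$$\|D^l[F]-[D^lF]\|\le\eta h^{m-l},\qquad\|D^l[Y]-[D^lY]\|\le\eta h^{2m-l}.\tag{23}$$
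Set $f=g+[F]$ and $M=[Y]$. For $r\ge2$ we have $\beta_r\in C^{r-2}[0,1]$. Apart from $\beta_0$, only indices $r\ge m$ occur in $F$, and only indices $r\ge2m$ occur in $Y$. So $f\in C^{m-2}[0,1]$ and $M\in C^{2m-2}[0,1]\subset C^{m-1}[0,1]$.

By (21)–(23), $M$ vanishes at $t_0,\dots,t_{k+1}$, and
$$\|f^{(m)}\|\le\eta,\qquad\|q(g-f)-M^{(m)}\|\le\eta h^m,\tag{24}$$
$$\Big\|(f-g)^{(i)}-\sum_{j\le\nu}h^{m-i+j}b_{i,j}\Big\|\le\eta h^{m-i},\tag{25}$$
$$\Big|M^{(m-d)}(z)-\sum_{j\le\nu}h^{m+d+j}c_{d,j}(z)\Big|\le\eta h^{m+d}\qquad(z=0,1;\ 1\le d<m).\tag{26}$$

*Step 3: proof of* (a). Apply Lemma 5.4 to $g$ with $r=m+\nu$, to $q$ with $r=\nu$, and to $\tau(x)=\int_0^xp$ with $r=\nu+1$. Put $\tilde p=\tilde\tau'$. For large $n$, both $\tilde p$ and $\tilde q$ are bounded away from zero. Since $\tilde\tau(t_j)=jh$, the density $\tilde p$ generates the same knots as $p$. A tilde will mark any quantity computed from $\tilde g$, $\tilde p$ and $\tilde q$.

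Consider an $l$th derivative of $\tilde g^{(m)}$, $\tilde p$ or $\tilde q$. If $l\le\nu$, it is bounded and differs from the original derivative by $O(\omega h^{\nu-l})$. If $l>\nu$, it is $O(\omega h^{\nu-l})$. It follows that, for a fixed coefficient $a$ of weight $j$,
$$h^j\|\tilde a-a\|\le C\omega h^\nu\quad(j\le\nu),\qquad h^j\|\tilde a\|\le C\omega h^\nu\quad(j>\nu).\tag{27}$$
For the first bound, replace the factors one at a time. For the second, consider a single product. If all its derivatives have order at most $\nu$, it is bounded, and $h^j\le h^{\nu+1}\le\omega h^\nu$. Otherwise, distribute $h^j$ by attaching $h^l$ to each derivative of order $l$. Every factor is then bounded, and at least one is $O(\omega h^\nu)$.

Since $\|\tilde\tau-\tau\|\le C\omega h^{\nu+1}$, we also have, for each fixed $r$,
$$\|\tilde\beta_r-\beta_r\|\le C\omega h^\nu.\tag{28}$$

Apply Steps 1 and 2 to the smoothed data, and call the resulting functions $f$ and $M$. By the second bound in (27), condition (23) holds with $\eta=C\omega h^\nu$. Moreover $\|\tilde g-f\|=\|[\tilde F]\|\le Ch^m$, so
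$$q(g-f)-\tilde q(\tilde g-f)=q(g-\tilde g)+(q-\tilde q)(\tilde g-f)=O(\eta h^m).$$
In view of (24), Lemma 5.2 applies to the original $g$, $q$ and $P$, with $C\eta$ in place of $\eta$.

By (27), (28) and $\|(\tilde g-g)^{(i)}\|\le C\eta h^{m-i}$, the bounds (25) and (26) remain true for the original $g$, $b_{i,j}$ and $c_{d,j}$, again with $C\eta$ in place of $\eta$. Insert them in Lemma 5.2 and use $|K^{(i,d-1)}|\le Ch^{-i-d}$. This gives
$$\|(Pg-g)^{(i)}-\mathcal B_{i,\nu}\|\le C\eta h^{m-i},\tag{29}$$
and (10) follows. The bound (11) follows from (15), because $c_{d,j}$ is bounded for $j\le\nu$.

*Step 4: proof of* (b). No smoothing is needed. Lemma 5.2, (15) and (24)–(26) give (29) for every $\nu$ and every $\eta$ satisfying (23), with $C$ independent of $\nu$. We bound $\eta$ by the standard method of Cauchy estimates and optimal truncation (see, e.g., Neishtadt (1984)).

Choose $\rho>0$ and $\Lambda\ge1$ such that $g^{(m)}$, $p^{\pm1}$ and $q^{\pm1}$ are holomorphic and bounded by $\Lambda$ on the complex $\rho$-neighborhood of $[0,1]$. A *word* is a function obtained from $g^{(m)}$ by a sequence of differentiations and multiplications by $p^{\pm1}$ or $q^{\pm1}$. Consider a word with $j$ differentiations and $s$ multiplications. Apply Cauchy's inequality at each differentiation, shrinking the neighborhood by $\rho/(j+1)$ each time. On $[0,1]$ the word is then bounded by
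$$\Lambda^{s+1}\{(j+1)/\rho\}^j.\tag{30}$$

We next count words. By (6), $A_{d,l}$ is a signed sum of at most $2^{d+l}$ compositions, each with $l$ differentiations and $d+l$ multiplications. So $C_{m,l}$ is a signed sum of at most $(l+1)2^{2m+l}\le4^{m+l}$ compositions, each with $l$ differentiations and $2m+l+1$ multiplications.

By induction in (7), $u_j$ is a combination of at most $8^j$ words, with scalar factors at most one in absolute value. Each word has $j$ differentiations and at most $2j$ multiplications. Indeed,
$$\sum_{l=0}^j4^{m+l}8^{j-l}\le8^{2m+j},$$
and a step of the recursion that adds $2m+l$ differentiations adds $2m+l+2\le2(2m+l)$ multiplications.

Consequently, $F_j$ and $Y_j$ consist of at most $C8^j$ terms. Each term is a word with $j$ differentiations and at most $2j+C$ multiplications, times some $\beta_r$ and a scalar at most one in absolute value. By (20), one further differentiation at most doubles the number of terms and adds at most one multiplication to each.

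Let $X$ be $F$ or $Y$, of order $d$, and let $l\le m$. By (30), the part of $D^l[X]$ of weight $j$ is bounded by
$$h^{d-l}\,C_1\{C_1(j+1)h\}^j,$$
where $C_1$ does not depend on $j$, $\nu$ or $h$. Take $c_0=1/(2eC_1)$ and $\nu=\lfloor c_0/h\rfloor$. For small $h$, we have $C_1(j+1)h\le1/e$ whenever $j\le\nu+m$. So (23) holds with
$$\eta=mC_1e^{-\nu-1}\le mC_1e^{-c_0/h},$$
and (29) proves (b). ∎

**Proof of Corollary 3.1.** By (11), the boundary terms are exponentially small on $I$. Since $m+i<2m$, only $u_0$ contributes to the first sum in (8) for $j\le m+i$. The second term of (8) vanishes for $j<m+i$. For $j=m+i$ it equals $H^{(i)}$, because $v_{m,0}=\gamma_{2m}qw^{2m}g^{(m)}$. ∎

**Proof of Remark 2.** Let $s=\sum_{j\le m}a_jN_j$, where $a_1,\dots,a_m$ are the first $m$ B-spline coefficients of the polynomial $(z/h)^{m-3}/(m-3)!$. Then $s$ equals this polynomial on the first cell, vanishes beyond $t_m$, and is bounded by (14). The reproducing property gives
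$$\int_0^1 K^{(0,d-1)}(x,z)s(x)q(x)\,dx=s^{(d-1)}(z).$$
So only $d=m-2$ and $z=0$ contribute when (9) is integrated against $sq$, and
$$\Big|\int_0^1e_{0,0}\,s\,q\Big|=h|c_{m-2,0}(0)|=h\,|\gamma_{2m-2}|\,q(0)\,w(0)^{2m-2}\,|g^{(m)}(0)|\ge ch .$$
Hence $\|e_{0,0}\|\ge c$.

For $1\le i\le m-1$, the function $e_{i-1,0}$ is continuous and $hDe_{i-1,0}=e_{i,0}$. Integrate this identity over a distance $Th$, moving away from the nearer endpoint, and use (11). For fixed $T$ and small $h$,
$$\|e_{i-1,0}\|\le Ce^{-cT}+T\|e_{i,0}\|.$$
With $T$ large, the lower bound passes from $i-1$ to $i$. ∎

One more lemma covers all the variance and normality statements.

**Lemma 5.5.** *Assume* (A1) *and* (A2), *and let $i\ge0$. Let $\lambda$ be a linear functional on $S$ such that the vector $\ell=(\lambda(N_j))_j$ has at most $C$ nonzero entries, each $O(h^{-i})$. Suppose that some $s\in S$ has $\lambda(s)=1$ and satisfies $|s|\le Ch^i$ on the support of every $N_j$ with $\ell_j\ne0$. Then*
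$$\operatorname{Var}\lambda(\hat g)=\frac{\sigma^2}n\ell^\top G^{-1}\ell\,\{1+O(\delta_n)\}\asymp\frac1{nh^{2i+1}} .$$
*If the errors are i.i.d., then $\{\lambda(\hat g)-E\lambda(\hat g)\}/\sqrt{\operatorname{Var}\lambda(\hat g)}\xrightarrow{d}N(0,1)$.*

**Proof of Lemma 5.5.** By (14), $1=\lambda(s)\le Ch^i|\ell|$, where $|\ell|$ is the Euclidean norm. Thus $|\ell|\asymp h^{-i}$. The variance equals $\sigma^2n^{-1}\ell^\top G_n^{-1}\ell$, so the first assertion follows from (18) and Lemma 5.1.

The coefficient of $\epsilon_j$ in $\lambda(\hat g)$ is
$$n^{-1}\ell^\top G_n^{-1}\mathbf N(x_j)=O(n^{-1}h^{-i-1}).$$
Its ratio to the standard deviation is $O((nh)^{-1/2})$. Taking $J=\{x_1\}$ in (5) gives $1/(nh)\le\delta_n\to0$. The Lindeberg–Feller theorem therefore applies. ∎

**Proof of Theorems 3.2 and 3.3.** Use Lemma 5.5 with $\lambda(f)=f^{(i)}(x)$ and $s(z)=(z-x)^i/i!$. This proves Theorem 3.2, and asymptotic normality about the mean.

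The remainder in (10), divided by the standard deviation, is at most
$$C(nh^{2m+2\nu+1})^{1/2}\omega+C(nh^{2m+1})^{1/2}\delta_n\to0 .$$
In the analytic case the first term is replaced by $C(nh^{2m+1})^{1/2}e^{-c_0/h}$, which is at most $Ch^{m+1/2}$ when $k\ge(\log n)/(2c_0)$. ∎

**Proof of Theorem 4.1.** Let $n_J$ be the number of design points in $J$. Every cell $J$ has $Q(J)\asymp h$, and $nh/\log k\to\infty$. Bernstein's inequality and a union bound over the cells give
$$\max_J|n_J-nQ(J)|=O_P\big(\sqrt{nh\log k}\big).$$

Given $n_J$, the points in a cell $J$ are i.i.d. from $Q(\cdot\mid J)$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) gives, with $J'$ ranging over the subintervals of $J$,
$$\Pr\Big\{\sup_{J'}|n_{J'}-n_JQ(J'\mid J)|>2t\sqrt{n_J}\Big\}\le2e^{-2t^2}.$$
Take $t=\sqrt{\log k}$ and sum over the cells. Together, the two bounds give the stated order of $\delta_n$.

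Hence $\delta_n\to0$ in probability, and
$$nh^{2m+1}\delta_n^2=O_P(h^{2m}\log k)=o_P(1).$$
The bounds of Theorems 3.1 and 3.2 hold for every design with $\delta_n$ below a fixed constant. They therefore hold conditionally with probability tending to one.

Every subsequence has a further subsequence along which $\delta_n$ and $nh^{2m+1}\delta_n^2$ tend to zero almost surely. Along it, Theorem 3.3 applies conditionally on the design. Dominated convergence gives the unconditional limit. ∎

**Proof of Theorem 4.2.** Put $\eta=h^\nu\omega+\delta_n$, where $\nu=m+i\ge1$. All coefficients of weight at most $\nu$ are continuous. So the only discontinuous factor in $b_{m-1,j}$ is $\beta_1$, which jumps by $-1$ at each interior knot. It follows that $b_{m-1,j}$ jumps by $w(t_l)u_j(t_l)$ at $t_l$.

Apply (10) and (11) to the derivative of order $m-1$ on both sides of $t_l$. Uniformly over knots bounded away from 0 and 1,
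$$E\hat u(t_l)=\sum_{j=0}^\nu h^ju_j(t_l)+O(\eta).\tag{31}$$
Since $u_1=\dots=u_{2m-1}=0$ and $u_{2m}=H^{(m)}$, this is the asserted bias for $i=m$.

Now let $i<m$. Then $\nu<2m$, and (31) reads $E\hat u(t_l)=g^{(m)}(t_l)+O(\eta)$. Let $T$ be the Taylor polynomial of $g^{(m)}$ of degree $\nu$ at $x$. The polynomial $E\hat u_x-T$ has degree at most $\nu$ and is $O(\eta)$ at $\nu+1$ knots. These knots are at least $ch$ apart and within $Ch$ of $x$. By Lagrange's formula,
$$(E\hat u_x)^{(l)}(x)-g^{(m+l)}(x)=O(\eta h^{-l}),\qquad 0\le l\le\nu .$$
For $j\le\nu$, the operator $A_{m-i,j}$ has order $j$ and bounded coefficients. Hence the expectation of the sum in (13) is
$$\sum_{j=0}^{m+i}h^{m-i+j}\beta_{m-i+j}(x)A_{m-i,j}g^{(m)}(x)+O(\eta h^{m-i}).$$
Add this to the expansion in Theorem 3.1(a), whose terms were identified in the proof of Corollary 3.1. The oscillating terms cancel, leaving $h^{2m}H^{(i)}(x)+O(\eta h^{m-i})$, as claimed.

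Finally, $\check g_i(x)=\lambda(\hat g)$ for a linear functional $\lambda$ that involves only cells within $Ch$ of $x$. The normalized jumps of a B-spline are $O(h^{-m})$, so Lagrange's formula gives $\lambda(N_j)=O(h^{-i})$. For $i<m$, take $s(z)=(z-x)^i/i!$, which has no jumps. For $i=m$, take
$$s(z)=hw(x)\frac{(z-x)^{m-1}}{(m-1)!}\mathbf 1\{z\ge x\}.$$
In both cases $\lambda(s)=1$, and $s=O(h^i)$ within $Ch$ of $x$. Lemma 5.5 gives the order of the variance and normality about the mean. The ratio of the bias to the standard deviation is at most
$$C(nh^{4m+2i+1})^{1/2}+C(nh^{2m+1})^{1/2}\delta_n\to0.$$
The passage to random designs is the same as in the proof of Theorem 4.1. ∎

## References

Agarwal, G. G. and Studden, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. *Ann. Statist.* **8**, 1307-1325.

Barrow, D. L. and Smith, P. W. (1979). Efficient $L_2$ approximation by splines. *Numer. Math.* **33**, 101-114.

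Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland, Amsterdam.

Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques: Part II, Wavelets. *IEEE Trans. Signal Process.* **47**, 2796-2806.

Bramble, J. H. and Schatz, A. H. (1977). Higher order local accuracy by averaging in the finite element method. *Math. Comp.* **31**, 94-111.

Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. *Ann. Statist.* **48**, 1718-1741.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491-499.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31**, 1600-1635.

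Kindalev, B. S. (2002). On asymptotics of the jump of highest derivative for a polynomial spline. *Mat. Tr.* **5**, no. 1, 66-73.

Lucas, T. R. (1982). Asymptotic expansions for interpolating periodic splines. *SIAM J. Numer. Anal.* **19**, 1051-1066.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* **18**, 1269-1283.

Neishtadt, A. I. (1984). The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* **48**, 133-139.

Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika* **103**, 121-131.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**, 1348-1360.

Sweldens, W. and Piessens, R. (1994). Asymptotic error expansion of wavelet approximations of smooth functions II. *Numer. Math.* **68**, 377-401.

Thomée, V. (1977). High order local approximations to derivatives in the finite element method. *Math. Comp.* **31**, 652-660.

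Volkov, Yu. S. and Miroshnichenko, V. L. (2011). Approximation of derivatives by jumps of interpolating splines. *Math. Notes* **89**, 138-141.

Yang, P. and Zhang, Z. (2026). Natural superconvergence points and asymptotic expansions for spline finite elements in one dimension. arXiv:2608.22304.

Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* **26**, 1760-1782.

Zhou, S. and Wolfe, D. A. (2000). On derivative estimation in spline regression. *Statist. Sinica* **10**, 93-108.
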